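\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf The Width Cost of Smooth ReLU Policies:\\ Exponential Lower Bounds at Every Depth and the Value of One More Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

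\begin{document}
\maketitle

\begin{abstract}
\noindent Bukharin et al.\ (2023) support adversarial regularization in multi-agent reinforcement learning with two results: smooth environments have Lipschitz near-optimal policies, and wide networks can approximate smooth policies. We ask how much wider a smooth policy network must be than an optimal one. For every depth $L$ we construct a smooth two-action environment, on a box in $\RR^d$ with sides at most $\exp(O(Ld^3))$, in which a ReLU network of depth $L$ and width $8d$ is optimal at every state. Yet every near-optimal softmax policy of depth $L$, width $W$ and Lipschitz constant $L_\pi$ satisfies $W\max\{1,L_\pi\}\ge 2^{d-1}/(60L)$. On a longer box, a similar bound holds for the finite-radius regularizer used in training. For that regularizer and two actions the result is nearly tight. One more layer always reduces the cost to a polynomial factor. At equal depth $L\ge2$ and radius of order $d^{-2}$, an optimal network of width $p\ge4d$ requires a worst-case smooth width between $(p/8d)^{d-1}$ and $(ep/d)^{d+2}$, up to factors polynomial in $d$ and $L$. Finally, we give smooth two-agent games on the unit cube in which a linear policy is optimal, while near-optimality at every state under observation perturbations requires a large network at any depth.
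\end{abstract}

\section{Introduction}

Policies trained by Multi-Agent Reinforcement Learning (MARL) can fail when their observations are slightly wrong. A common remedy is to penalize the change in a policy's output under small perturbations of its input. Bukharin et al.~\citep{ernie} develop this remedy into a framework called ERNIE and justify it in three steps. A Lipschitz policy is robust. A smooth environment has a Lipschitz near-optimal policy, so asking for smoothness introduces little bias. Lastly, a wide enough network approximates a smooth target with a controlled Lipschitz constant.

The second step concerns the set of all policies, whereas training searches a fixed architecture. The third step gives a width exponential in the dimension, but such a width is already needed to approximate a generic target with no Lipschitz constraint. The cost of smoothness itself is therefore left open. The experiments in \citep{ernie} suggest that there is one, since narrow networks match wide ones under light perturbations and fall behind under heavier ones. We study the following question. \emph{If an architecture contains an optimal policy, how much must it grow before it contains a smooth near-optimal policy?}

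\textbf{Lower bound.} At every depth, it may have to grow from linear to exponential width (Theorem~\ref{thm:lower}). The example has two actions, Lipschitz rewards, state-independent transitions and a box as its state space. The box is exponentially long. The bound covers ReLU networks with arbitrary real weights and a softmax output. It applies to the Lipschitz constant and, on a longer box, to the on-policy regularizer that ERNIE minimizes.

\textbf{Upper bounds.} For the regularizer and two actions, the example is close to the worst possible (Theorem~\ref{thm:upper}). Starting from an optimal network of width $p$, one extra layer and a polynomial factor in width always suffice. At equal depth $L\ge2$, a width of about $p(ep/d)^d$ suffices, against a lower bound of about $(p/8d)^{d-1}$.

\textbf{Extension to two agents.} For one agent in a smooth environment, every optimal policy already has a robust value, so the cost above is a cost of smoothness alone. With two agents, robust value can itself be expensive. We construct games on $[0,1]^d$ with rewards in the unit ball of $W^{\alpha,\infty}$ and a linear optimal policy. In them, robust $\epsilon$-optimality at every state forces width times depth to be of order at least $\epsilon^{-(d-1)/(2\alpha)}$, up to a logarithm of the perturbation radius (Theorem~\ref{thm:two}).

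\textbf{Contributions.} To our knowledge, Theorem~\ref{thm:lower} is the first exponential separation between optimal and smooth networks of the same depth in which the small network is correct on an entire convex domain. Its proof also lowers the width in the recent exponential depth hierarchy of Safran~\citep{safran} from $O(d^4)$ to $8d$ (Remark~\ref{rem:hier}).

\section{Background}

$\bullet$ \textbf{Smooth environments.} We use the setting of \citep{ernie}, with states in a box $\cS\subset\RR^d$, finitely many actions, rewards $|r|\le1$ and discount factor $\gamma\in[0,1)$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm. An environment is \emph{$(L_r,L_\PP)$-smooth} if, for all $s,s',a$,
\[
|r(s,a)-r(s',a)|\le L_r\|s-s'\|,\qquad \|\PP(\cdot|s,a)-\PP(\cdot|s',a)\|_1\le L_\PP\|s-s'\|.
\]
A policy is \emph{$L_\pi$-smooth} if $\|\pi(\cdot|s)-\pi(\cdot|s')\|_1\le L_\pi\|s-s'\|$. In a smooth environment $Q^*$ is Lipschitz in the state with constant $L_Q=L_r+\gamma L_\PP/(1-\gamma)$ \citep[Section~3]{ernie}. We measure suboptimality by
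\[
\gap_\pi(s)=\max_aQ^*(s,a)-\textstyle\sum_a\pi(a|s)Q^*(s,a).
\]
The loss $V^*(s)-V^\pi(s)$ is the expected discounted sum of the gaps along a trajectory of $\pi$. ERNIE's regularizer for stochastic policies, at radius $\rho$, is
\[
\cR_\pi(s)=\sup_{s'\in\cS,\ \|s'-s\|\le\rho}\mathrm{KL}\big(\pi(\cdot|s')\,\|\,\pi(\cdot|s)\big).
\]

$\bullet$ \textbf{Width and robustness.} Approximation with control of the derivative is studied in \citep{guhring,liu}, which give upper bounds on network size. The law of robustness \citep{bln,bs} shows that smoothly interpolating noisy labels can take a factor $d$ more parameters than there are data points. Exponential gaps between standard and robust classification appear in \citep{nakkiran,li}. In particular, Li et al.~\citep{li} use a counting argument on linearly separable data. Their small classifier is correct on the data but wrong at nearby points, and the labels of those points are what the robust classifier must store. In Theorem~\ref{thm:lower} the small network is correct everywhere, so there are no missing labels to count. Theorem~\ref{thm:two} adapts their counting argument.

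$\bullet$ \textbf{Depth separation.} Following \citep{eldan,telgarsky}, Safran~\citep{safran} proved an exponential separation between every two adjacent depths, and this is the work closest to our proof. He constructs a $[0,1]$-valued $1$-Lipschitz function with $L+1$ hidden layers of width $O(d^4)$. Every network with $L$ hidden layers of width at most $2^d/(2dL)$ has squared error at least $1/24$ on it, under a distribution at exponential distance from the origin. Lemma~\ref{lem:copies} is a result of the same kind, and we claim no priority for its strategy of removing one layer at a time by restriction to small regions. A depth hierarchy alone does not answer our question. In our setting the shallower class contains an exact optimum, and we must exclude all smooth near-optimal policies, not one prescribed target.

\section{From Optimality to Smoothness}

In this section the actions are $+$ and $-$, and $\Delta(s)=Q^*(s,+)-Q^*(s,-)$. We write $\sigma(x)=\max\{x,0\}$ and $\sig(x)=1/(1+e^{-x})$. All proofs are in Appendix~\ref{app:proofs}.

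\begin{definition}
$\cF(L,p)$ is the class of ReLU networks with $L$ hidden layers, at most $p$ neurons in each, an affine output layer and arbitrary real weights. We call $L$ the depth and $p$ the width. A scalar network $g$ is \emph{optimal} if $g(s)\Delta(s)>0$ whenever $\Delta(s)\ne0$, so that playing the sign of $g$ is optimal at every state. The \emph{softmax policy} of a scalar network $h$ is $\pi_h(+|s)=\sig(h(s))$.
\end{definition}

A softmax over two output logits has this form, with $h$ equal to their difference.

{\bf $\bullet$ Smoothness can cost exponential width.} Our main result is the following example.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $L\ge1$ and $q\ge2$ be integers, and let $\rho\in(0,1]$. Put
\[
p=2q(d-1)+2,\qquad N=(q/2)^{d-1}.
\]
There is a $(1,0)$-smooth environment on $\cS=[-1,2]\times[0,X]^{d-1}$, with $\log X=O(1/\rho+Ld^3\log q)$ and next states drawn from a fixed distribution $\mu$, that has the following properties for every $\gamma$.
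\begin{enumerate}[label=(\alph*)]
\item Some $g\in\cF(L,p)$ is optimal, and $\sup_s\gap_{\pi_{\eta g}}(s)\to0$ as $\eta\to\infty$.
\item The function $\Delta$ lies in $\cF(L+1,p)$, is $1$-Lipschitz and satisfies $|\Delta|\le1$. For every $\eta>0$, the policy $\pi=\pi_{\eta\Delta}$ is $(\eta/2)$-smooth, with $\gap_\pi\le1/\eta$ and $\cR_\pi\le\eta^2\rho^2/8$ at every state.
\item If $h\in\cF(L,W)$, $\EE_\mu\gap_{\pi_h}\le1/120$ and $\pi_h$ is $L_\pi$-smooth, then
\[
W\max\{1,L_\pi\}\ \ge\ \frac{N}{60L}.
\]
\item If $h\in\cF(L,W)$, $\EE_\mu\gap_{\pi_h}\le1/120$ and $W\le\rho N/(5L)$, then $\EE_\mu\cR_{\pi_h}\ge\rho/1800$.
\end{enumerate}
\end{theorem}

Part (c) does not involve $\rho$, so for that part we may take $\rho=1$. The choice $q=4$ then gives the statement in the abstract.

In this environment $\EE_\mu[V^*-V^\pi]=\EE_\mu\gap_\pi/(1-\gamma)$. The existence theorem of \citep{ernie} provides an $O(1/\epsilon)$-smooth policy with $V^*-V^\pi\le2\epsilon/(1-\gamma)$. Part (c) shows that, for $\epsilon=1/240$, such a policy need not exist at the depth of an optimal network unless the width is exponential.

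Part (d) concerns training. Started from $\mu$, every policy visits states with law $\mu$. Up to normalization, ERNIE's objective with weight $1/\rho$ is then $\EE_\mu\gap_\pi+\rho^{-1}\EE_\mu\cR_\pi$. This is at least $1/1800$ on all networks of depth $L$ and width at most $\rho N/(5L)$. Taking $\eta=\rho^{-1/3}$ in (b) makes it $O(\rho^{1/3})$ at depth $L+1$ and width $p$.

The optimal network in the example is $g(u,y)=\phi(y)+\Lambda\sigma(u)$, with $\Lambda$ large. It follows the sign of $\phi$ when $u\le0$ and overrides that sign when $u\ge1$. A smooth policy has to make this change gradually. We choose $\phi$ so that any narrow competitor is affine along many segments that cross the decision boundary. On such a segment the policy is a single sigmoid, and a sharp sigmoid cannot be flattened or pushed far aside in a short time without changing the action probabilities abruptly. The next lemma supplies $\phi$.

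\begin{lemma}\label{lem:copies}
Let $n,L\ge1$ and $q\ge2$ be integers, and let $\tau\ge1$. There are a $1$-Lipschitz function $\phi\in\cF(L,2nq)$ and a finite family $\cC$ of disjoint congruent axis-parallel cubes in $[0,X]^n$, with $\log X=O(\log\tau+Ln^3\log q)$, such that:
\begin{enumerate}[label=(\roman*)]
\item on each cube, $\phi$ is an affine function of the first coordinate with range $[-\tau,\tau]$;
\item every $H\in\cF(L,W)$ is affine on all but a fraction $\frac{LW}{2}(2/q)^n$ of the cubes.
\end{enumerate}
\end{lemma}

{\bf $\bullet$ How much growth suffices.} The next result holds in every smooth two-action environment on a large enough box. There $\Delta$ is $2L_Q$-Lipschitz and bounded by $2/(1-\gamma)$.

\begin{theorem}\label{thm:upper}
Suppose that $\Delta$ is $L_\Delta$-Lipschitz with $|\Delta|\le B$, and that some $g\in\cF(L,p)$ is optimal, where $p\ge d\ge2$. Let $0<\epsilon<B$, and suppose that the sides of $\cS$ are at least $\epsilon/L_\Delta$ and that $\kappa:=dL_\Delta\rho/\epsilon\le1/2$. Then each of the following classes contains a network $h$ with
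\[
\gap_{\pi_h}(s)\le\epsilon\quad\text{and}\quad\cR_{\pi_h}(s)\le18\kappa^2\log^2(B/\epsilon)\qquad\text{for all }s\in\cS.
\]
\begin{enumerate}[label=(\alph*)]
\item $\cF(L+1,W)$ with $W=O\big(p\cdot dL\log(pL)/\kappa^2\big)$.
\item $\cF(L,W)$ with $W=O\big(p\,(ep/d)^d\cdot d^2L\log(pL)/\kappa^2\big)$, provided that $L\ge2$.
\end{enumerate}
\end{theorem}

The proof stores finitely many samples of randomized smoothing \citep{cohen,kumar} in the network. Averaging them takes one layer. In part (b) that layer is recovered by enumerating the cells of the first layer of $g$.

\begin{remark}[{\bf Tightness}]
Let $L\ge2$, $p\ge4d$ and $\rho=c/d^2$ for a small absolute constant $c$. Consider environments with $L_\Delta=B=1$, sides at least $1$, action-independent next-state law $\mu$, and an optimal network in $\cF(L,p)$. We ask for a network of depth $L$ with $\EE_\mu\gap\le1/120$ and $\EE_\mu\cR<\rho/1800$. Theorem~\ref{thm:upper}(b) provides one of width $(ep/d)^{d+2}\,\mathrm{poly}(d,L)$. Theorem~\ref{thm:lower}(d), with $q=\lfloor(p-2)/(2d-2)\rfloor\ge p/(4d)$, shows that width $(p/8d)^{d-1}/\mathrm{poly}(d,L)$ can be necessary. Thus the base is determined up to a constant factor, and the exponent up to an additive constant.
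\end{remark}

\begin{remark}[{\bf Other norms and more agents}]
Theorem~\ref{thm:lower} holds unchanged for the Euclidean norm. A function that is $1$-Lipschitz in $\ell_\infty$ is also $1$-Lipschitz in $\ell_2$, and the lower bounds perturb only one coordinate. Adding agents whose actions have no effect turns the example into a cooperative Markov game.
\end{remark}

\begin{remark}[{\bf A depth hierarchy at linear width}]\label{rem:hier}
Take $n=d$, $q=4$ and $\tau=1$ in Lemma~\ref{lem:copies}. The function $\sigma(\phi+1)-2\sigma(\phi)+\sigma(\phi-1)$ is $[0,1]$-valued and $1$-Lipschitz, and it lies in $\cF(L+1,8d)$. On each cube it is a tent function of the first coordinate, with mean squared distance $1/12$ from the affine functions. Hence every network of depth $L$ and width at most $2^d/L$ has squared error at least $1/24$ under the uniform distribution on the cubes. This is the hierarchy of \citep{safran} with width $8d$ in place of $O(d^4)$. We have not optimized the size of the domain.
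\end{remark}

\section{Two Agents}

Suppose that a single agent plays an optimal action for an observation $o$ with $\|o-s\|\le\rho$. Since $Q^*$ is Lipschitz, this action has gap at most $2L_Q\rho$ at the true state $s$. In particular, the narrow network of Theorem~\ref{thm:lower} is robust in value although it is not smooth.

This reasoning fails for two agents, whose observations may fall on different sides of a decision boundary. For a product policy $\pi=(\pi_1,\pi_2)$, define the \emph{robust gap}
\[
\gap^\rho_\pi(s)=\sup_{o_1,o_2}\Big\{\max_aQ^*(s,a)-\EE_{a_i\sim\pi_i(\cdot|o_i)}Q^*(s,a_1,a_2)\Big\},
\]
where $o_1,o_2\in\cS$ range over the points within $\rho$ of $s$. An adversary who perturbs the observations can make the loss in value at $s$ at least $\gap^\rho_\pi(s)$, up to an arbitrarily small error. It cannot make the loss exceed $\sup_s\gap^\rho_\pi(s)/(1-\gamma)$.

Below, a \emph{network policy} has one output logit per action. It either applies the softmax or plays the largest logit, breaking ties in a fixed order. As in \citep{ernie}, the $W^{\alpha,\infty}$ norm is the largest supremum norm of a partial derivative of order at most $\alpha$.

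\begin{theorem}\label{thm:two}
For integers $d\ge2$ and $\alpha\ge1$ there is $c=c(d,\alpha)>0$ such that the following holds whenever $0<\rho\le\epsilon\le c$. There is a cooperative two-agent game on $[0,1]^d$, with $4\times2$ joint actions, a fixed next-state distribution and $\|r(\cdot,a)\|_{W^{\alpha,\infty}}\le1$ for all $a$, in which:
\begin{enumerate}[label=(\alph*)]
\item it is optimal for both agents to play $+$ if $s_1\ge1/2$ and $-$ otherwise;
\item some product policy has robust gap at most $(d+3)\rho$ at every state;
\item if $\pi_1$ is a network policy of depth $L$ and width $W$, the policy $\pi_2$ is arbitrary, and $\gap^\rho_\pi<\epsilon/4$ at every state, then
\[
WL\ \ge\ \frac{c\,\epsilon^{-(d-1)/(2\alpha)}}{\log(1/\rho)}.
\]
\end{enumerate}
\end{theorem}

The approximation theorem of \citep[Section~4]{ernie} uses depth $\tilde O(\log(1/\epsilon))$ and width $\tilde O(\epsilon^{-d/(\alpha-1)})$. Theorem~\ref{thm:two}, with $\rho$ a small multiple of $\epsilon$, limits any analogue for robust decentralized policies at that depth. Its width exponent cannot fall below $(d-1)/(2\alpha)$, even on games with a linear optimal policy. The reason is that robust play uses the payoffs of actions that optimal play never needs.

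\section{Discussion}

Smoothness introduces little bias over the set of all policies, but it can introduce a constant bias within an architecture that contains an optimum. For one agent with two actions, one more layer removes this bias, while added width may have to be exponential.

The results have three limits. First, the box in Theorem~\ref{thm:lower} is exponentially long. Equivalently, after rescaling to the unit cube, the required accuracy is exponentially fine. We do not know whether this can be avoided, and separations for polynomially bounded instances meet barriers from circuit complexity at larger depths \citep{vardi}. Second, that theorem concerns one logit per action and does not cover policies that add fresh noise to their input. Third, Theorem~\ref{thm:upper} controls the regularizer at a fixed radius. We leave open whether one extra layer also suffices, in every smooth two-action environment, to control the Lipschitz constant.

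\appendix
\section{Proofs}\label{app:proofs}

We use two elementary facts about softmax policies. Since $\sig'\le1/4$,
\begin{equation}\label{eq:logit}
\|\pi_h(\cdot|s)-\pi_h(\cdot|s')\|_1\le\tfrac12|h(s)-h(s')|,\qquad
\mathrm{KL}\big(\pi_h(\cdot|s')\,\|\,\pi_h(\cdot|s)\big)\le\tfrac18|h(s)-h(s')|^2.
\end{equation}
The second bound holds because this divergence is the Bregman divergence of $\log(1+e^x)$, whose second derivative is $\sig'$.

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
\emph{Step 1: a perturbed grid.} Let $V=\{0,\dots,q-1\}^n$. For $v\in V$, let $\chi(v)\in\{0,1\}^{nq}$ have entries $\chi_{i,a}(v)=\mathbf 1[v_i=a]$. Let $A_0$ be the $n\times nq$ matrix with entry $a\,\mathbf 1[j=i]$ in row $j$ and column $(i,a)$, so that $A_0\chi(v)=v$.

Call a tuple $(v^0,\dots,v^n)$ \emph{independent} if its images under $\chi$ are affinely independent. For such a tuple, the determinant of the $n$ vectors $A\chi(v^j)-A\chi(v^0)$ is a nonzero polynomial of degree $n$ in the entries of $A$. The product of these polynomials over all independent tuples is nonzero and has degree at most $D=nq^{n(n+1)}$. It therefore does not vanish identically on a grid with $D+1$ values per variable. Choose $A=A_0+E$ at which it is nonzero, with the entries of $E$ in $\{0,1,\dots,D\}/(8nD)$.

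Put $c_v=A\chi(v)$. Then $c_v\in v+[0,1/8]^n$, and each of the determinants above is at least $(8nD)^{-n}$ in absolute value. Define
\[
\delta=\frac{(8nD)^{-n}}{8n\,n!\,q^n},\qquad K_v=c_v+[0,\delta]^n\subset v+[0,1/4]^n.
\]
Note that $\log(1/\delta)=O(n^3\log q)$.

\emph{Step 2: a hyperplane meets at most $2^{n-1}$ of the cubes $K_v$.} An affine subspace of dimension $k$ contains at most $2^k$ points of $\{0,1\}^{nq}$, because some $k$ coordinates determine its points. So if the hyperplane $\{w\cdot x=b\}$, with $\|w\|=1$, meets more than $2^{n-1}$ cubes, then it meets the cubes of an independent tuple. Let $M$ be the matrix with rows $c_{v^j}-c_{v^0}$. Its entries are at most $q$ in absolute value, and $\|Mw\|\le2n\delta$. Cramer's rule gives
\[
1=\|w\|\le n!\,q^{n-1}\cdot2n\delta\cdot(8nD)^n<1,
\]
a contradiction.

\emph{Step 3: folding.} Let $\tilde\chi_{i,a}(x)$ be the continuous function of $x_i$ that equals $\mathbf 1[b=a]$ on $[b,b+1/2]$ for $b=0,\dots,q-1$, is affine between these intervals, and is constant beyond them. Set
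\[
T(x)=(q/\delta)\big(x-A\tilde\chi(x)\big).
\]
For each coordinate, the functions $\tilde\chi_{i,a}$ share $2q-2$ breakpoints, and $x_i=\sigma(x_i)-\sigma(-x_i)$. Hence $T$ has one hidden layer of width $2nq$. On $K_v$ we have $T(x)=(q/\delta)(x-c_v)$, which maps $K_v$ onto $K=[0,q]^n$.

For $\mathbf v=(v_1,\dots,v_L)\in V^L$, let $K_{\mathbf v}$ consist of the points $x$ with $T^{l-1}(x)\in K_{v_l}$ for $l=1,\dots,L$. These sets are disjoint congruent cubes in $K$. The iterate $T^L$ maps each of them onto $K$ by a translation and a positive dilation.

\emph{Step 4: removing the layers of $H$.} We show by induction on $L$ that $H\in\cF(L,W)$ fails to be affine on at most a fraction $LW2^{n-1}/q^n$ of the cubes $K_{\mathbf v}$. For $L=0$, the network is affine. For $L\ge1$, Step 2 shows that the zero sets of the nonconstant first-layer preactivations meet at most $W2^{n-1}$ of the $q^n$ cubes $K_{v_1}$. On any other cube the first layer is affine, so $H=H'\circ T$ there for some $H'\in\cF(L-1,W)$. Applying the induction hypothesis to $H'$ and adding the two fractions proves the claim.

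\emph{Step 5: scaling.} The function $\phi_0=(T^L)_1-q/2$ lies in $\cF(L,2nq)$ and has range $[-q/2,q/2]$ on each $K_{\mathbf v}$. It is $\Gamma$-Lipschitz for $\Gamma=\big((q/\delta)(1+2nq^2)\big)^L$. With $\lambda=2\tau/q$, put $\phi(y)=\lambda\phi_0(y/(\lambda\Gamma))$, and let $\cC$ consist of the dilated cubes $\lambda\Gamma K_{\mathbf v}$. Then $\phi$ is $1$-Lipschitz and $X=2\tau\Gamma$. Property (i) holds by Step 3. Property (ii) holds by Step 4, since $\cF(L,W)$ is invariant under dilations of the input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The environment.} Put $n=d-1$, $m=\lceil3/\rho\rceil$ and $\tau=q^n+2^m+3$. Take $\phi$, $\cC$ and $X$ from Lemma~\ref{lem:copies}. Write states as $s=(u,y)$ with $u\in[-1,2]$. With $a(u)=\sigma(-u)$, define
\[
r(s,-)=0,\qquad r(s,+)=\sigma\big(\phi(y)+a(u)\big)-\sigma\big(\phi(y)-a(u)\big)-a(u)+\sigma(u-1).
\]
For $u\le0$, the reward $r(s,+)$ is the median of $u$, $\phi(y)$ and $-u$. For $u\ge0$, it equals $\sigma(u-1)$. It is therefore $1$-Lipschitz and bounded by $1$. The transitions will not depend on the action, so $\Delta=r(\cdot,+)$.

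For $C\in\cC$ and $|t|\le\tau$, let $y_C(t)$ be the point with $\phi=t$ on the line through the center of $C$ parallel to the first axis. It is an affine function of $t$. Let $u_i=-1+3i/m$ for $0\le i\le m$. To sample from $\mu$, choose $C\in\cC$ uniformly. With probability $1/2$, output a uniform choice among the three \emph{anchors}
\[
(-1,y_C(1)),\qquad(-1,y_C(-1)),\qquad(2,y_C(-\tau)),
\]
at which $\Delta$ equals $1$, $-1$ and $1$, respectively. Otherwise output a uniform choice among the $2m$ \emph{chain states} $(u_i,y_C(\pm2^i))$, $0\le i<m$.

\emph{Parts (a) and (b).} A nonnegative neuron can be copied from one layer to the next. Hence $\Delta\in\cF(L+1,p)$, and $g=\phi(y)+\Lambda\sigma(u)\in\cF(L,p)$. Take $\Lambda>\max_{[0,X]^n}|\phi|$. If $\Delta\ne0$, then either $u<0$ and both $\Delta$ and $g$ have the sign of $\phi$, or $u>1$ and both are positive. So $g$ is optimal. For each $\epsilon>0$, the function $|g|$ is bounded away from zero on the compact set $\{|\Delta|\ge\epsilon\}$, which gives the limit in (a). The gap of $\pi_{\eta\Delta}$ is at most $|\Delta|e^{-\eta|\Delta|}\le1/\eta$. The rest of (b) follows from \eqref{eq:logit}.

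\emph{Preparation for (c) and (d).} Fix $h\in\cF(L,W)$ with $\EE_\mu\gap_{\pi_h}\le1/120$. Write $h_C(u,t)=h(u,y_C(t))$ and $\pi_C=\sig(h_C)$. Call $C$ \emph{accurate} if
\[
\pi_C(-1,1)\ge4/5,\qquad\pi_C(-1,-1)\le1/5,\qquad\pi_C(2,-\tau)\ge4/5.
\]
Conditionally on an inaccurate cube, the mean gap exceeds $\frac16\cdot\frac15$. So fewer than a quarter of the cubes are inaccurate.

Call $u$ \emph{flat} for $C$ if $h_C(u,\cdot)$ is affine on $[-\tau,\tau]$. For fixed $u$, the function $h(u,\cdot)$ belongs to $\cF(L,W)$. By Lemma~\ref{lem:copies}(ii),
\begin{equation}\label{eq:flat}
\Pr_C[\,u\text{ is not flat for }C\,]\le\vartheta:=\frac{LW}{2N}\qquad\text{for every }u\in[-1,2].
\end{equation}

\emph{Part (c).} Suppose that $W\max\{1,L_\pi\}<N/(60L)$. Let $\ell=L_\pi/2$, so that $\pi_C$ is $\ell$-Lipschitz in $u$. Then
\[
\vartheta<1/120,\qquad\ell\vartheta<1/240,\qquad60\ell+3\le\tau.
\]
Let $b_C$ be the measure of the set of values of $u$ that are not flat for $C$. By \eqref{eq:flat}, $\EE b_C\le3\vartheta$, so $b_C>12\vartheta$ for at most a quarter of the cubes. One of the endpoints $-1,2$ fails to be flat for at most a fraction $2\vartheta<1/4$ of the cubes. We can therefore fix an accurate cube $C$ for which both endpoints are flat and $\ell b_C\le1/20$.

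The function $h_C$ is continuous and piecewise affine with finitely many polygonal pieces. The flat values thus form a finite union of points and closed intervals. On an interval of flat values, the slope of $h_C(u,\cdot)$ is continuous in $u$ and takes finitely many values, so it is constant.

Choose flat values $-1=x_0<\dots<x_k=2$ such that each interval $[x_i,x_{i+1}]$ is of one of two kinds. An interval of the first kind consists of flat values and satisfies $\ell(x_{i+1}-x_i)\le1/20$. An interval of the second kind has no flat value in its interior. Put $e_i=10\ell(x_{i+1}-x_i)$. Then every $e_i\le1/2$, the sum of all $e_i$ is $30\ell$, and the sum over intervals of the second kind is at most $10\ell b_C\le1/2$.

We prove by induction that $h_C(x_i,t)=(t-z_i)/w_i$, where
\begin{equation}\label{eq:track}
0<w_i\le\prod_{j<i\text{ of the second kind}}(1-e_j)^{-1}\le2,\qquad|z_i|\le1+2\sum_{j<i}e_j\le1+60\ell.
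\end{equation}
For $i=0$, accuracy gives $h_C(-1,1)\ge\log4$ and $h_C(-1,-1)\le-\log4$. Hence $0<w_0\le1$ and $|z_0|\le1$.

Assume \eqref{eq:track} for $i$. The points $t_\pm=z_i\pm w_i$ lie in $[-\tau,\tau]$, and $h_C(x_i,t_\pm)=\pm1$. Passing from $x_i$ to $x_{i+1}$ changes $\pi_C(\cdot,t_\pm)$ by at most $e_i/10$. Since $\sig'\ge1/10$ on $[-2,2]$, it follows that
\[
|h_C(x_{i+1},t_\pm)\mp1|\le e_i.
\]
The function $h_C(x_{i+1},\cdot)$ is affine. Subtracting its values at $t_\pm$ shows that its slope is at least $(1-e_i)/w_i$, so $0<w_{i+1}\le w_i/(1-e_i)$. On an interval of the first kind the slope is constant, so $w_{i+1}=w_i$. Averaging the two values gives $|h_C(x_{i+1},z_i)|\le e_i$. Therefore $|z_{i+1}-z_i|\le e_iw_{i+1}\le2e_i$, which completes the induction.

At $i=k$ we obtain $h_C(2,-\tau)=(-\tau-z_k)/w_k<0$. This contradicts the accuracy of $C$.

\emph{Part (d).} Now $\vartheta\le\rho/10$ and $m+1\le5/\rho$. By \eqref{eq:flat}, all of $u_0,\dots,u_m$ are flat for at least half of the cubes. At least a quarter of the cubes have this property and are also accurate. Fix such a cube. We claim that, for some $i<m$ and some $t\in\{\pm2^i\}$,
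\begin{equation}\label{eq:jump}
|\pi_C(u_{i+1},t)-\pi_C(u_i,t)|>2/15.
\end{equation}
Suppose not. We show by induction that
\[
h_C(u_i,2^i)\ge\log4,\qquad h_C(u_i,-2^i)\le-\log4.
\]
For $i=0$ this follows from accuracy. If it holds for $i$, then $\pi_C(u_{i+1},2^i)\ge4/5-2/15=2/3$, and similarly $\pi_C(u_{i+1},-2^i)\le1/3$. The affine function $f=h_C(u_{i+1},\cdot)$ thus has $f(2^i)\ge\log2$ and $f(-2^i)\le-\log2$. The identity $f(2t)=\frac32f(t)-\frac12f(-t)$ gives the two inequalities for $i+1$.

At $i=m$, the function $h_C(2,\cdot)$ is increasing and is negative at $-2^m\ge-\tau$. This contradicts accuracy and proves \eqref{eq:jump}.

Since $u_{i+1}-u_i\le\rho$, Pinsker's inequality and \eqref{eq:jump} give $\cR_{\pi_h}\ge2(2/15)^2$ at some chain state of $C$. That state has conditional probability $1/(4m)$. As $m\le4/\rho$,
\[
\EE_\mu\cR_{\pi_h}\ge\frac14\cdot\frac1{4m}\cdot\frac8{225}\ge\frac{\rho}{1800}.\qedhere
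\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: smoothing.} Write $\clip(x)=\sigma(x+1)-\sigma(x-1)-1$. By compactness there is $\Lambda>0$ such that $G=\clip(\Lambda g)$ equals $\sign\Delta$ on $\{|\Delta|\ge\epsilon/2\}$. Note that $G\in\cF(L+1,p)$.

Let $\omega=\epsilon/(2L_\Delta)$ and $\cS=\prod_i[a_i,b_i]$. Let $J$ be the coordinatewise increasing affine map of $\cS$ onto $\prod_i[a_i,b_i-\omega]$, and let $\xi$ be uniform on $[0,\omega]^d$. Then $J(s)+\xi$ lies in $\cS$, within distance $\omega$ of $s$. The function $\bar G(s)=\EE\,G(J(s)+\xi)$ therefore equals $\sign\Delta(s)$ whenever $|\Delta(s)|\ge\epsilon$. The laws of $J(s)+\xi$ and $J(s')+\xi$ have total variation distance at most $d\|s-s'\|/\omega$. Hence
\[
|\bar G(s)-\bar G(s')|\le2d\rho/\omega=4\kappa\qquad\text{when }\|s-s'\|\le\rho.
\]

\emph{Step 2: finitely many shifts.} Let $G'\in\cF(L',P)$ take values in $[-1,1]$ on $\cS$ and agree with $G$ outside a subset of $\cS$ of volume at most $\kappa\omega^d/4$. Then $|\EE\,G'(J(s)+\xi)-\bar G(s)|\le\kappa/2$ for all $s$.

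We bound the pseudo-dimension $v$ of the class $\{\xi\mapsto G'(J(s)+\xi):s\in\cS\}$. Fix $k$ pairs $(\xi_j,\theta_j)$. Any $kP$ affine functions on $\RR^d$ have at most $(kP+1)^d$ patterns of positivity. Once the patterns of the earlier layers are fixed, the preactivations of the next layer are affine in $s$. The vector $(\mathbf 1[G'(J(s)+\xi_j)>\theta_j])_{j\le k}$ thus takes at most $(kP+1)^{d(L'+1)}$ values, and $v=O(dL'\log(dL'P))$.

For a class of $[-1,1]$-valued functions of pseudo-dimension $v$, the expected uniform deviation of an $M$-sample mean from its expectation is $O(\sqrt{v/M})$ \citep[Theorems~2.6.7 and~2.14.1]{vdv}. So there are $M=O(v/\kappa^2)$ points $\xi_j$ for which
\[
\hat G(s)=\frac1M\sum_{j=1}^MG'(J(s)+\xi_j)\quad\text{satisfies}\quad\sup_s|\hat G(s)-\bar G(s)|\le\kappa.
\]

Put $\beta=\log(B/\epsilon)$ and $h=2\beta\hat G\in\cF(L',MP)$. If $|\Delta(s)|<\epsilon$, the gap at $s$ is below $\epsilon$. Otherwise $h(s)\sign\Delta(s)\ge\beta$, and the gap is at most $Be^{-\beta}=\epsilon$. For $\|s-s'\|\le\rho$ we have $|h(s)-h(s')|\le12\beta\kappa$, so \eqref{eq:logit} gives $\cR_{\pi_h}\le18\beta^2\kappa^2$. Taking $G'=G$ proves (a).

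\emph{Step 3: saving a layer.} Let $L\ge2$. The zero sets of the nonconstant first-layer preactivations of $g$ cut $\RR^d$ into at most $Z=\sum_{i\le d}\binom pi\le(ep/d)^d$ open cells. On a cell $U$, the network $g$ agrees with some $g_U\in\cF(L-1,p)$. Let $f_{U,i}$ be these preactivations, with signs chosen so that they are positive on $U$. For $\zeta>0$, define
\[
P_U(x)=\Lambda'\sum_i\sigma\big(1-f_{U,i}(x)/\zeta\big),\qquad\Lambda'=1+\max_U\max_{\cS}\Lambda|g_U|,
\]
and
\[
G'=-1+\sum_U\Big(1+\clip\big(\Lambda g_U-P_U\big)\Big).
\]
On $\cS\setminus U$ we have $P_U\ge\Lambda'$, so the term indexed by $U$ vanishes there. On $U$ that term lies in $[0,2]$. Hence $|G'|\le1$ on $\cS$. Moreover, $G'=G$ wherever all the preactivations are at least $\zeta$ in absolute value. The remaining part of $\cS$ has volume tending to $0$ with $\zeta$.

Each $P_U$ is computed from the first hidden layer and copied forward, and $\clip$ occupies layer $L$. So $G'\in\cF(L,4Zp)$. Step 2 now applies with $v=O(d^2L\log(pL))$ and proves (b).
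\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Constants in this proof depend only on $d$ and $\alpha$. We take $c\le1/2$.

\emph{The games.} Fix a smooth function $\theta:\RR^{d-1}\to[0,1]$ supported in $(-1/2,1/2)^{d-1}$ with $\theta(0)=1$. Put $k=\lfloor(\epsilon\|\theta\|_{W^{\alpha,\infty}})^{-1/\alpha}\rfloor$. Let $Y$ be the set of centers of the $k^{d-1}$ cubes of side $1/k$ that tile $[0,1]^{d-1}$. For a map $\nu:Y\to\{0,1\}$ and $j\in\{0,1\}$, define
\[
\psi_j(s)=\epsilon\sum_{y\in Y:\ \nu(y)\ne j}\theta\big(k((s_2,\dots,s_d)-y)\big).
\]
These two functions have disjoint supports and $W^{\alpha,\infty}$ norm at most $1$.

Agent 1 has actions $\{+,-,0,1\}$ and agent 2 has actions $\{+,-\}$. We call $0$ and $1$ the \emph{waiting actions}. The rewards are
\[
r(s,\pm,\pm)=\pm(s_1-\tfrac12),\qquad r(s,\pm,\mp)=-1,\qquad r(s,j,\cdot)=-\psi_j(s)\quad(j=0,1).
\]
The next state is uniform on $[0,1]^d$, so gaps can be computed from rewards. The best reward at $s$ is $|s_1-\frac12|$, which proves (a).

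\emph{Part (b).} Agent 2 applies the rule in (a) to its observation. Agent 1 does the same when the first coordinate of its observation $o$ differs from $1/2$ by more than $2\rho$. Otherwise it plays a waiting action $j$ with $\psi_j(o)=0$. In the first case both agents play the optimal sign. In the second case $|s_1-\frac12|\le3\rho$ and $\psi_j(s)\le d\rho$, so the gap is at most $(d+3)\rho$.

\emph{Part (c).} For each $y\in Y$, place $\lceil2\epsilon/\rho\rceil+1$ equally spaced \emph{test points} on the segment from $(\frac12-\epsilon,y)$ to $(\frac12+\epsilon,y)$, including both ends. Label each test point by the action with the largest logit in agent 1's network, breaking ties in the fixed order. Agent 1 plays this action with probability at least $1/4$ when it observes that point.

Suppose that the robust gap is below $\epsilon/4$ at every state. Then the labels on each segment have three properties.
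\begin{itemize}
\item The two ends are labeled $-$ and $+$, respectively. Any other action of agent 1 loses at least $\epsilon$ there.
\item No point is labeled $1-\nu(y)$. This waiting action loses at least $\epsilon$ on the whole segment.
\item No two neighboring points are labeled $+$ and $-$. Otherwise, take one of them as the true state and show it to agent 2, who plays some sign with probability at least $1/2$. Show agent 1 the point labeled with the opposite sign. The reward is then $-1$ with probability at least $1/8$, so the robust gap is at least $1/8\ge\epsilon/4$.
\end{itemize}
It follows that some point on the segment is labeled with a waiting action, and that this action is $\nu(y)$. The labels of the test points therefore determine $\nu$.

It remains to count labelings. Put $Z=c\,\epsilon^{-(d-1)/(2\alpha)}/\log(1/\rho)$, and assume $Z\ge1$, since otherwise (c) is trivial. A ReLU architecture with $U$ parameters and $L$ layers has VC dimension $O(UL\log U)$ \citep{bartlett}. If $WL\le Z$, the comparisons between two fixed logits thus form a class of VC dimension $O(Z^2\log(2Z))$. A label is determined by six such comparisons. There are at most $Z^2$ pairs $(W,L)$, and both $2Z$ and the number of test points are at most $\rho^{-O(1)}$. By Sauer's lemma, all these networks together produce at most
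\[
\exp\big(O(Z^2\log^2(1/\rho))\big)=\exp\big(O(c^2\epsilon^{-(d-1)/\alpha})\big)
\]
labelings. For small enough $c$ this is less than $2^{k^{d-1}}$, the number of maps $\nu$. Some $\nu$ is therefore determined by none of these labelings, and its game satisfies (c).
\end{proof}

\end{document}
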